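# WILD AND MOMENT-ORIENTED BOOTSTRAP: A SHORT PROOF OF THE ERROR BOUNDS, WITH A CORRECTION.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sommerfeld (1997) stated bounds for the approximation error and the one-sided coverage error of the wild and the moment-oriented bootstrap in heteroscedastic kernel regression. We give a short proof whose only imported tools are Esseen's smoothing inequality and the Marcinkiewicz–Zygmund inequality. We assume an equidistant design, an interior point, Lipschitz kernels, errors with bounded moments of all orders, and a bandwidth $h$ of at most MISE-optimal order. For the wild bootstrap, with a bound on its eighth moments, we obtain both of his theorems in full. For the moment-oriented bootstrap, assumed to be well defined, we obtain both theorems when $h$ has MISE-optimal order and, as he assumes, the moments are smoothed with bandwidths of larger order. Outside this range his bounds can fail, in particular under undersmoothing. We give counterexamples and prove corrected bounds there. Cramér's condition is not needed, and the remainder $(nh)^{-1+\gamma}$ in the coverage error becomes $(nh)^{-1}$.

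## 1 Introduction

Suppose that we observe

$$Y_i=m(x_i)+\epsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

with independent centered errors whose moments are $E\epsilon_i^q=\mu_q(x_i)$. The target is $m(x_0)$ at a fixed $x_0\in(0,1)$. We require that

**(A1)** the design is equidistant on $[0,1]$, $\sup_{n,i}E|\epsilon_i|^p<\infty$ for every $p$, and $\mu_2(x_0)>0$;

**(A2)** $m\in C^{k+s}$ and $\mu_2,\mu_3\in C^r$, where $k,s,r\ge2$;

**(A3)** $K_k,K_s,K_r$ are kernels of orders $k,s,r$, supported in $[-1,1]$ and Lipschitz on $\mathbb R$, and $K_s\in C^k(\mathbb R)$.

The Gasser–Müller weight $w_{k,h}(x,x_i)$ is the integral of $h^{-1}K_k((x-u)/h)$ over the design cell with midpoint $x_i$. The estimator and the pilot estimator are

$$\hat m_h(x)=\sum_i w_{k,h}(x,x_i)Y_i,\qquad \hat m_g(x)=\sum_i w_{s,g}(x,x_i)Y_i .$$

The two bootstrap methods, indexed by $\nu$, differ in how they estimate the error moments.

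- The *wild bootstrap* of Wu (1986), $\nu=1$, uses $\hat\mu_q(x_i)=\hat\epsilon_i^{\,q}$ for $q=2,3$, where $\hat\epsilon_i=Y_i-\hat m_h(x_i)$.
- The *moment-oriented bootstrap* of Bunke (1997), $\nu=2$, uses $\hat\mu_q(x_i)=\sum_jw_{r,\lambda_q}(x_i,x_j)\tilde\mu_q(x_j)$ for $q=2,3,4$, where

$$\tilde\mu_2(x_j)=\tfrac12(Y_j-Y_{j-1})^2,\qquad \tilde\mu_3(x_j)=\tfrac16(2Y_j-Y_{j-1}-Y_{j+1})^3,$$

$$\tilde\mu_4(x_j)=\tfrac1{12}(2Y_j-Y_{j-1}-Y_{j+1})^4-\tfrac18(Y_{j+2}+Y_{j-1}-Y_{j+1}-Y_j)^4 .$$

With $w_i=w_{k,h}(x_0,x_i)$, the pivot is

$$T_\nu=\frac{\hat m_h(x_0)-m(x_0)}{\hat V^{1/2}},\qquad \hat V=\sum_iw_i^2\hat\mu_2(x_i).\tag{1.2}$$

The bootstrap data are $Y_i^*=\hat m_g(x_i)+\epsilon_i^*$. Under the conditional law $P_*$, the $\epsilon_i^*$ are independent and centered with moments $\hat\mu_q(x_i)$. We obtain $\hat V^*$ and $T_\nu^*$ from (1.2) on replacing $Y$ by $Y^*$ and $m$ by $\hat m_g$. Undefined quantities may be given any value. Write

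$$N=nh,\qquad \lambda=\lambda_2,\qquad L=n\max(h,\lambda).$$

The remaining assumptions are

**(A4)** $g,\lambda_q,h/g\to0$, $\;N,n\lambda_q\to\infty$, $\;\lambda_3\asymp\lambda_2$, and $h=O(n^{-1/(2k+1)})$;

**(A5)** for $\nu=1$, $E_*|\epsilon_i^*|^8\le C(1+\hat\epsilon_i^{\,8})$; for $\nu=2$, outside an event of probability $O(1/N)$, laws with the prescribed moments exist for all $i$ with $|x_i-x_0|\le5L/n$.

Conditions (A1) to (A4) belong to the setting of Sommerfeld (1997). We drop his Cramér condition and keep only its consequence $\mu_2(x_0)>0$. Condition (A5) spells out what he leaves implicit. For $\nu=1$ it covers the usual multiplier schemes, including two-point ones. Some such condition is necessary, since a law with three given moments can have almost all its mass at zero. For $\nu=2$ it only says that the method is defined, and the laws may be discrete or continuous.

Sommerfeld's main results are his Theorems 4.1 and 5.1, and ours carry the same numbers. His proof builds on Neumann (1997), and through it on the multivariate expansions and the transformation theory of Skovgaard (1981, 1986). It needs a separate argument for discrete bootstrap laws and a second computation of cumulants for the coverage error. We know of no other proof. Related expansions were obtained for random designs by Calonico, Cattaneo & Farrell (2018, 2022). Das (2026) treats self-normalized sums of i.i.d. vectors, with a Cramér condition for the second order results.

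We expand only a real-valued sum of independent variables. Three observations make this sufficient.

1. A Lipschitz kernel descends to zero, so at each relevant frequency many weights have the right size to damp the characteristic function. This works equally for the data and for the bootstrap.
2. A polynomial remainder with $L^2$ norm $\delta$ changes the distribution function by only $O(\delta+1/N)$.
3. The estimated bias and the smoothed variance depend mainly on observations outside the window of $\hat m_h(x_0)$. That part is independent of the estimator, so only its mean and variance matter.

The tools have precedents. Spread-out weights replace Cramér's condition in Albers, Bickel & van Zwet (1976), and the kernel plays this role for density estimators in Hall (1991). Student's statistic is compared with a sum depending on the threshold in Hall & Wang (2004), among others. Our Lemma 8.3 is a randomized concentration inequality in the spirit of Chen & Shao (2007). The polynomial extrapolation behind it is a device from analysis on the discrete cube; see Eskenazis & Ivanisvili (2020), who trace it to Figiel. The inversion of the expansion is standard (Hall, 1992).

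Section 2 states one expansion that serves both $P$ and $P_*$, and Section 3 compares its coefficients under the two laws. The theorems follow in Sections 4 and 5, and the counterexamples in Section 6. Section 7 contains the proofs, which rest on four lemmas proved in Section 8.

## 2 Edgeworth expansions

Throughout, $n$ is large. Let $I(\rho)=\{i:|x_i-x_0|\le\rho\}$ and $I=I(3h)$. A *run* is a set $J$ of consecutive indices, and $\langle y_i\rangle_J$ is the average of the $y_i$ over $J$. The weights vanish outside $I(h+1/n)$, and by (A3)

$$\sum_iw_i=1,\qquad |w_i|\le C/N,\qquad |w_{i+1}-w_i|\le C/N^2.\tag{2.1}$$

In this section $Y_i=f(x_i)+\xi_i$ with independent centered $\xi_i$, and $T_\nu$ is centered at $f(x_0)$. Later $(f,\xi)$ will be $(m,\epsilon)$ or $(\hat m_g,\epsilon^*)$. Fix $M\ge1$, and call $\xi$ *$p$-regular* if

$$\langle E\xi_i^2\rangle_J\ge1/M,\quad\langle E|\xi_i|^p\rangle_J\le M\qquad\text{for all runs }J\subset I\text{ with }\#J\ge N^{1/3}.$$

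The constants in this section depend on $(f,\xi)$ only through $M$.

Let $\xi$ be 4-regular. By (2.1), $|w_i|\ge c/N$ on a run of length $cN$, so $V=\sum w_i^2E\xi_i^2\asymp1/N$. Put $a_i=w_i/\sqrt V=O(N^{-1/2})$ and

$$S=\sum_ia_i\xi_i,\qquad U=\sum_ia_i^2(\xi_i^2-E\xi_i^2),\qquad \kappa=ES^3=O(N^{-1/2}).$$

A random variable is *outer* if it is a function of $(\xi_i)_{i\notin I}$. A *polynomial* always means a polynomial in the $\xi_i$ of degree at most 8 with integrable monomials. We write $R\preceq\delta$ if there is a polynomial $\Pi\ge0$ with

$$E\Pi\le C\delta^2,\qquad P(R^2>\Pi)\le C\delta .$$

This relation is preserved under sums and under passing to a variable of smaller modulus.

**Lemma 2.1** *Let $X$ be outer and $\theta$ a constant. Suppose that $\xi$ is 4-regular and $\theta=0$, or that $\xi$ is 8-regular and $|\theta|\le\min\{N^{1/4},M(1+|X|)\}$. If $R/(1+|X|)\preceq\delta$, then*

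$$P(S-\theta U<X+R)=EG_\theta(X)+O(\delta+1/N),$$

*where $G_\theta(x)=\Phi(x)+\kappa\phi(x)\{(1-x^2)/6+\theta x\}$.*

Denote the bias by $B_x(f)=\sum_jw_{k,h}(x,x_j)f(x_j)-f(x)$, and put $\beta=B_{x_0}(f)/\sqrt V$. Let $\tau=1$ for $\nu=1$ and $\tau=(E\hat V/V)^{1/2}$ for $\nu=2$. We use the conditions

**(C1)** $\xi$ is 8-regular, $|\beta|\le M$, and $\langle B_{x_i}(f)^4\rangle_I\le M/N^2$;

**(C2)** $\xi$ is 4-regular, $|\beta|\le M$, $\frac12\le\tau\le2$, and $\langle E(Y_j-Y_{j-1})^4\rangle_J\le M$ for $J=I(4h)$ and $J=I(4L/n)$.

**Lemma 2.2** *Under (C$\nu$), uniformly in $t\in\mathbb R$ and with $x=\tau t-\beta$,*

$$P(T_\nu<t)=\Phi(x)+\kappa\phi(x)p_\nu(x,\beta)+O(\omega_\nu),\tag{2.2}$$

*where*

$$p_1(x,\beta)=\frac{1+2x^2}6+\frac{\beta x}2,\quad p_2(x,\beta)=\frac{1-x^2}6,\quad \omega_1=\frac1N,\quad\omega_2=\frac1N+\frac{\sqrt N}L .$$

## 3 Asymptotic behavior of the bootstrap coefficients

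The symbols $V,a_i,S,U,\beta,\kappa,\tau$ now refer to $(m,\epsilon)$, and $\hat\beta,\hat\kappa,\hat\tau$ are the coefficients for $(\hat m_g,\epsilon^*)$ under $P_*$. The bootstrap value of $V$ is exactly $\hat V$. Define the polynomials

$$D=\frac{B_{x_0}(\hat m_g-m)}{\sqrt V},\qquad Q=\frac{\hat V}V-1,\qquad \Gamma=\sum_ia_i^3\hat\mu_3(x_i)-\kappa,$$

and, for $\nu=2$, $\bar Q=E_*\hat V^*/V-1$, which is written out in (7.6). Then

$$\hat\beta=\frac{\beta+D}{(1+Q)^{1/2}},\qquad\hat\kappa=\frac{\kappa+\Gamma}{(1+Q)^{3/2}},\qquad\hat\tau^2=\frac{1+\bar Q}{1+Q}\ \ (\nu=2).\tag{3.1}$$

Put

$$\eta=\sqrt N\,h^kg^s+(h/g)^{k+1}+1/N .$$

By (A4), $\sqrt N h^k=O(1)$ and $\eta\to0$.

**Lemma 3.1** *Assume (A1) to (A4). There are centered outer polynomials $D^\circ,Q^\circ,\bar Q^\circ$ such that the following hold for every $p\ge2$.*

*(i) $\|D-D^\circ\|_p=O(\eta)$ and $\|D\|_p=O(\eta+(h/g)^{k+1/2})$. In particular, $\|D\|_p^2=O(\eta)$.*

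*(ii) For $\nu=1$, $\|Q\|_2=O(N^{-1/2})$ and $\|\Gamma\|_2=O(1/N)$.*

*(iii) For $\nu=2$, each $X\in\{Q,\bar Q,\sqrt N\,\Gamma\}$ satisfies $EX=O(\lambda^r+1/N)$ and $\|X-EX\|_p=O(L^{-1/2}+1/N)$. Moreover, $\|Q-Q^\circ\|_p+\|\bar Q-\bar Q^\circ\|_p=O(\lambda^r+\omega_2)$.*

**Lemma 3.2** *Assume (A1) to (A5). For a suitable constant $M$, the pair $(m,\epsilon)$ satisfies (C$\nu$). There is an event $\Omega$ with $P(\Omega^c)=O(\eta)$ on which $(\hat m_g,\epsilon^*)$ satisfies (C$\nu$) under $P_*$, and on which $|D|$, $|Q|$ and, for $\nu=2$, $|\bar Q|$ are at most $1/4$.*

## 4 Rates of the two bootstrap approximations

**Theorem 4.1** *Under (A1) to (A5), for $\nu=1,2$,*

$$E\sup_t\big|P_*(T_\nu^*<t)-P(T_\nu<t)\big|=O\Big(A_\nu+(nh)^{1/2}h^kg^s+(h/g)^{k+1/2}+(nh)^{-1}\Big),$$

*where*

$$A_1=h^k,\qquad A_2=\big(n\max(h,\lambda)\big)^{-1/2}+\lambda^r .$$

Sommerfeld states his bound in probability, with the same $A_1$. In place of $A_2$ he has

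$$(\sqrt Nh^k+N^{-1/2})\big((n\lambda)^{-1/2}+\lambda^r\big)\ \text{ if }h\ll\lambda,\qquad h^k\ \text{ if }\lambda=O(h).\tag{4.1}$$

For $h\asymp n^{-1/(2k+1)}$ we have $\sqrt Nh^k\asymp1$. Then $A_2$ has the order (4.1) in the first case, and also in the second case if $\lambda^r=O(h^k)$. In the remaining cases (4.1) is false in general, as Section 6 shows.

## 5 Coverage of bootstrap confidence intervals

Fix $\alpha\in(0,1)$. Let $\hat t$ be any bootstrap quantile, that is, $P_*(T_\nu^*<\hat t)\le1-\alpha\le P_*(T_\nu^*\le\hat t)$.

**Theorem 5.1** *Under (A1) to (A5), for $\nu=1,2$,*

$$P(T_\nu<\hat t)=1-\alpha+O\Big(\delta_\nu+(nh)^{1/2}h^kg^s+(h/g)^{k+1}+(nh)^{-1}\Big),$$

*where*

$$\delta_1=h^k,\qquad\delta_2=\lambda^r+(nh)^{-1/2}\min(1,h/\lambda).$$

Sommerfeld has the same $\delta_1$, the larger remainder $(nh)^{-1+\gamma}$ with $\gamma>0$, and

$$\sqrt Nh^k\lambda^r+h^{k+1}/\lambda\tag{5.1}$$

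in place of $\delta_2$. For $h\asymp n^{-1/(2k+1)}$, our $\delta_2$ is at most of this order. Under undersmoothing (5.1) is false in general.

Inserting the MISE-optimal orders gives the rates on which his comparison for such bandwidths is based.

**Corollary 5.1** *Assume (A1) to (A5), with $h\asymp n^{-1/(2k+1)}$, $g\asymp n^{-1/(2k+2s+1)}$ and $\lambda\asymp n^{-1/(2r+1)}$. The errors in both theorems are $O(n^{-k/(2k+1)}+n^{-s/(2k+2s+1)})$ for $\nu=1$ and $O(n^{-r/(2r+1)}+n^{-s/(2k+2s+1)})$ for $\nu=2$.*

## 6 Discussion

This section shows that the corrections for $\nu=2$ are needed. It is not used in the proofs.

1. The discrepancy comes from the factors $\tau$ and $\hat\tau$. They are missing from Sommerfeld's expansions, because his equation (7.26) gives the leading term variance one.

   Our examples have normal errors with $\mu_2(x_0)=1$, smooth kernels, and $\lambda_2=\lambda_3=\lambda_4\ge h$. They satisfy all his assumptions. They also satisfy (A5). Indeed, by (7.5) with $p=4$ and a union bound, the $O(L)$ relevant vectors $(\hat\mu_2,\hat\mu_3,\hat\mu_4)$ lie in a given neighborhood of $(1,0,3)$ with probability $1-O(1/L)$, and this point is interior to the moment space.

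   In items 2 and 3 we take $\mu_2(x)=1+(x-x_0)^2$, $r=2$ and $K_r\ge0$. Each smoothing adds $y=\lambda^2\int u^2K_r(u)\,du$ to this function, so

   $$EQ=y+O(h^2y+1/N),\qquad E\bar Q=2y+O(h^2y+1/N).$$

2. *Both (4.1) and (5.1) fail under undersmoothing.* Let $m=0$, $k=s=2$, $h=n^{-1/2}$, $g=n^{-1/4}$ and $\lambda=1/\log n$. Both of Sommerfeld's bounds are $O(n^{-c})$ for some $c>0$. Here $\beta=\kappa=0$. By Lemma 3.1, up to errors $O(n^{-c})$ and outside an event of probability $O(n^{-c})$,

   $$\hat\beta=\hat\kappa=0,\qquad\tau^2=1+y,\qquad\hat\tau^2=\frac{1+2y}{1+y}=\tau^2-\frac{y^2}{1+y}.$$

   By Lemma 2.2, the two distribution functions differ at $t=1$ by the exact order $y^2\asymp(\log n)^{-4}$. With $z=\Phi^{-1}(1-\alpha)$, the coverage is $\Phi\big(z(1+y)/\sqrt{1+2y}\big)+O(n^{-c})$. For $\alpha\neq1/2$ its error is also of exact order $(\log n)^{-4}$.

3. *The second case of (4.1) fails if the term $\lambda^r$ is omitted.* Let $k=s=4$, $\int u^4K_k\ne0$, $m(x)=(x-x_0)^4$, $h=\lambda=n^{-1/9}$ and $g=n^{-1/17}$. Sommerfeld's bound is $O_P(n^{-4/17})$. Here $|\beta|\asymp1$ and $\hat\beta=\beta/\sqrt{1+y}+O_P(n^{-4/17})$. By Lemma 2.2, the error at $t=0$ has the larger order $y\asymp n^{-2/9}$.

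4. *For $h\ll\lambda$, the term $(n\lambda)^{-1/2}$ cannot be reduced.* Let $m=0$ and $\mu_2\equiv1$, so that $\tau=1$ and $\beta=\kappa=E\Gamma=0$. The error at $t=1$ is

   $$\Phi(\hat\tau)-\Phi(1)+O_P\big(\eta+(h/g)^{k+1/2}\big)+o_P(L^{-1/2}).$$

   By (7.6), $\bar Q-Q=\sum_j\alpha_j(\tilde\mu_2(x_j)-1)+O_P(N^{-2})$, with $O(L)$ nonzero coefficients and

   $$L\alpha_j=(K_r*K_r-K_r)\big((x_0-x_j)/\lambda\big)+o(1)$$

   uniformly in $j$. Fourier transformation shows that $K_r*K_r\ne K_r$. Hence the sum has variance $2\sum\alpha_j^2+\sum\alpha_j\alpha_{j+1}\ge\sum\alpha_j^2\asymp1/L$. Its fourth moment is $O(L^{-2})$ by (7.1). By the Cauchy–Schwarz inequality, its modulus exceeds $cL^{-1/2}$ with probability at least $c$.

   Since $\hat\tau^2-1=(\bar Q-Q)/(1+Q)$, Sommerfeld's full bound can hold only if it is at least of order $L^{-1/2}$. Thus for $h\ll\lambda=O(n^{-1/(2r+1)})$, Theorem 4.1 implies his bound for every choice of bandwidths for which that bound is true. For $k=s=r=2$ and $(h,g,\lambda)=(n^{-1/3},n^{-1/9},n^{-1/5})$ it is false: it has order $n^{-5/9}$, whereas $L^{-1/2}=n^{-2/5}$.

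## 7 Proofs

We use two classical inequalities.

*Esseen's inequality* (Petrov, 1975, Chapter V). Let $F$ be a distribution function. Let $G$ be the distribution function of a signed measure of total mass one with a bounded density. With hats denoting Fourier–Stieltjes transforms,

$$\sup|F-G|\le C\int_{-N}^N\frac{|\hat F(u)-\hat G(u)|}{|u|}\,du+\frac{C\sup|G'|}N .$$

*The Marcinkiewicz–Zygmund inequality*, combined with Minkowski's. For independent centered $Z_j$ and $p\ge2$,

$$\Big\|\sum_jZ_j\Big\|_p^2\le C_p\sum_j\|Z_j\|_p^2.\tag{7.1}$$

Splitting into residue classes extends (7.1) to sequences with a bounded range of dependence.

We also need a remark on smoothing. Say that coefficients $\alpha_i$ have *length* $\ell$ if they are $O(1/\ell)$ and vanish outside a run of $O(\ell)$ indices. Then

$$\alpha_j'=\sum_i\alpha_iw_{r,\lambda_q}(x_i,x_j)\quad\text{has length }\max(\ell,n\lambda_q),\tag{7.2}$$

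because the sum has $O(\min(\ell,n\lambda_q))$ nonzero terms, each $O(1/(\ell n\lambda_q))$. In particular, $c_j=\sum_ia_i^2w_{r,\lambda}(x_i,x_j)$ has length $L$. It vanishes outside $I(4L/n)$.

**Proof of Lemma 2.1:** Write

$$W=S-\theta U=\sum_ia_i\zeta_i,\qquad\zeta_i=\xi_i-\theta a_i(\xi_i^2-E\xi_i^2).$$

Since $\theta a_i=O(N^{-1/4})$, Minkowski's inequality shows that $\zeta$ is 4-regular, with a larger $M$. We have $\sum E(a_i\zeta_i)^4=O(1/N)$ and

$$\sigma^2:=EW^2=1-2\theta\kappa+O(\theta^2/N),\qquad\kappa':=EW^3=\kappa+O(|\theta|/N).$$

Let $|u|\le N^{1/6}$. Each summand of $W$ has variance $O(N^{-1/2})$, so its characteristic function is uniformly close to one. Expanding the logarithms gives $\log Ee^{\mathrm iuW}=-\sigma^2u^2/2+\kappa'(\mathrm iu)^3/6+O(u^4/N)$. Hence

$$Ee^{\mathrm iuW}=e^{-\sigma^2u^2/2}\big\{1+\kappa'(\mathrm iu)^3/6+O((u^4+u^6)/N)\big\}.$$

For $N^{1/6}\le|u|\le N$, Lemma 8.1 gives $|Ee^{\mathrm iuW}|\le\exp(-cN^{1/3})$. By Esseen's inequality,

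$$P(W<x)=\Phi(x/\sigma)+\frac{\kappa'}{6\sigma^3}(1-x^2/\sigma^2)\phi(x/\sigma)+O(1/N).$$

Now $1/\sigma=1+\theta\kappa+O(\theta^2/N)$. By Taylor's formula, the two main terms differ from $G_\theta(x)$ by $O((1+\theta^2)e^{-x^2/4}/N)$. This is $O(1/N)$ when $|\theta|\le M(1+|x|)$. As $X$ is independent of $W$,

$$P(W<X)=EG_\theta(X)+O(1/N).$$

The events $\{W<X\}$ and $\{W<X+R\}$ differ only where $|W-X|\le|R|$. By Lemma 8.3, applied conditionally on $(\xi_i)_{i\notin I}$, and Jensen's inequality, this has probability $O(\delta+1/N)$. □

**Proof of Lemma 2.2:** If $\hat V>0$, then $T_\nu<t$ means $S<t(\hat V/V)^{1/2}-\beta$.

*Case $\nu=1$.* Put $b_i=B_{x_i}(f)$, $w_{ij}=w_{k,h}(x_i,x_j)$ and $e_i=\sum_jw_{ij}\xi_j$. The residuals are $\xi_i-b_i-e_i$, so

$$\Delta:=\hat V/V-1-U=\sum_ia_i^2(b_i+e_i)^2-2\sum_ia_i^2b_i\xi_i-2\sum_{i,j}a_i^2w_{ij}\xi_i\xi_j .$$

Only indices in $I$ occur. Each of the three sums has $L^2$ norm $O(1/N)$:

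- In the first, $\langle b_i^2\rangle_I=O(1/N)$, and $\|e_i\|_4^2=O(1/N)$ by (7.1).
- The second has variance at most $CN^{-1}\langle b_i^4\rangle_I^{1/2}\langle E\xi_i^4\rangle_I^{1/2}=O(N^{-2})$.
- The third has coefficients $O(N^{-2})$. Use the triangle inequality for its $O(N)$ diagonal terms, and orthogonality for the $O(N^2)$ products with $i<j$.

Also $\|U\|_4^2=O(1/N)$ by (7.1). So $|U|+|\Delta|\le1/2$ outside an event of probability $O(1/N)$, and there

$$(\hat V/V)^{1/2}-1-U/2=O(|\Delta|+U^2)\preceq1/N.\tag{7.3}$$

For $|t|\le N^{1/4}$, Lemma 2.1 with $\theta=t/2$ and $X=t-\beta$ gives (2.2). For $|t|\ge N^{1/4}$ the main terms of (2.2) are within $O(1/N)$ of 0 or 1, so monotonicity extends (2.2) to all $t$.

*Case $\nu=2$.* Write

$$\hat V/V=\tfrac12\sum_jc_j(Y_j-Y_{j-1})^2=\tau^2+Z+\Delta,$$

where $Z$ collects the centered terms with $j-1,j\notin I$, and $\Delta$ collects the other centered terms. Then $Z$ is outer. By (7.1), $\|Z\|_2=O(L^{-1/2})$ and $\|\Delta\|_2=O(\sqrt N/L)$. So $|Z|+|\Delta|\le\tau^2/2$ outside an event of probability $O(1/N)$, and there

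$$t(\hat V/V)^{1/2}-\beta=X(Z)+O(|t\Delta|),\qquad X(y):=t\max(\tau^2+y,\tau^2/2)^{1/2}-\beta .$$

Since $|t|\le C(1+|X(Z)|)$, Lemma 2.1 gives $P(T_2<t)=EG_0(X(Z))+O(\omega_2)$.

The function $y\mapsto G_0(X(y))$ is bounded. By the Gaussian decay of $G_0'$ and $G_0''$, its first two derivatives on $|y|<\tau^2/2$ are bounded uniformly in $t$. It therefore differs from its tangent at 0 by $O(y^2)$ for all $y$. As $EZ=0$, we get $EG_0(X(Z))=G_0(\tau t-\beta)+O(1/L)$. □

**Proof of Lemma 3.1:** (i) Let $|x-x_0|\le3h$. Put $K=g^{-1}K_s(\cdot/g)$, and let $\bar m$ equal $m(x_j)$ on the $j$-th cell. Near $x_0$,

$$E\hat m_g-m=(K*m-m)+K*(\bar m-m).$$

The first term has bounded first and second derivatives, and its $k$-th derivative is $O(g^s)$. For $q\le k$, the $q$-th derivative of the second term is $O(g^{-q}/n)$. By Lemma 8.4 and $\sqrt N/n\le h/g$,

$$\sqrt N\,B_x(E\hat m_g-m)=O\big(\sqrt N\{h^kg^s+(h/g)^k/n+N^{-2}\}\big)=O(\eta).$$

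The $q$-th derivative of $w_{s,g}(\cdot,x_j)$ is $O(g^{-q}/(ng))$. By Lemma 8.4 again, the centered part of $B_x(\hat m_g-m)/\sqrt V$ is $\sum d_j\epsilon_j$ with

$$d_j=O\big(N^{-1/2}(h/g)\{(h/g)^k+N^{-2}\}\big).$$

Only $O(Ng/h)$ of the $d_j$ are nonzero. So (7.1) gives, uniformly in $x$,

$$\sqrt N\,\|B_x(\hat m_g-m)\|_p=O\big(\eta+(h/g)^{k+1/2}\big).\tag{7.4}$$

For $x=x_0$ take $D^\circ=\sum_{j\notin I}d_j\epsilon_j$. The sum of the $O(N)$ omitted terms has norm $O(\eta)$.

(ii) By Lemma 8.4, $B_x(m)=O(h^k+N^{-2})=O(N^{-1/2})$. Thus $(m,\epsilon)$ satisfies (C1), and the preceding proof shows that $Q=U+\Delta$ has $L^2$ norm $O(N^{-1/2})$. By (7.1), $\|\hat\epsilon_i-\epsilon_i\|_p=O(N^{-1/2})$ for $i\in I$. In

$$\Gamma=\sum_ia_i^3(\hat\epsilon_i^{\,3}-\epsilon_i^3)+\sum_ia_i^3(\epsilon_i^3-E\epsilon_i^3)$$

both sums therefore have norm $O(1/N)$, the first by Hölder's inequality and the second by (7.1).

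(iii) For $q=2,3$ we have $E\tilde\mu_q(x_j)=\mu_q(x_j)+O(1/n)$, and smoothing changes $\mu_q$ by $O(\lambda^r+1/n)$. For coefficients of length $\ell$ and $q=2,3,4$, (7.1) and (7.2) give

$$\Big\|\sum_i\alpha_i\{\hat\mu_q(x_i)-E\hat\mu_q(x_i)\}\Big\|_p=O\big(\max(\ell,n\lambda_q)^{-1/2}\big).\tag{7.5}$$

Apply these facts to $1+Q=\sum a_i^2\hat\mu_2(x_i)$, to $\sqrt N\,\Gamma$, and to

$$1+\bar Q=\tfrac12\sum_jc_j\big\{\hat\mu_2(x_j)+\hat\mu_2(x_{j-1})+(\hat m_g(x_j)-\hat m_g(x_{j-1}))^2\big\}.\tag{7.6}$$

An increment of $\hat m_g$ is a combination of $O(ng)$ observations with coefficients $O((ng)^{-2})$. Its norm is $O(1/N)$, so these increments contribute $O(N^{-2})$ to (7.6). This proves the bounds on means and fluctuations.

Apart from that contribution, $Q-EQ$ and $\bar Q-E\bar Q$ are sums of the centered $\tilde\mu_2(x_j)$ with coefficients of length $L$. Let $Q^\circ$ and $\bar Q^\circ$ consist of the terms with $j-1,j\notin I$. The sum of the $O(N)$ other terms has norm $O(\sqrt N/L)$. □

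**Proof of Lemma 3.2:** For $(m,\epsilon)$, use (A1), the continuity of $\mu_2$, the bound $B_x(m)=O(N^{-1/2})$ and, for $\nu=2$, $\tau^2=1+EQ\to1$.

By Lemma 3.1 and Chebyshev's inequality, the bounds on $D,Q,\bar Q$ fail with probability $O(\eta)$. By (3.1) they imply the conditions on $\hat\beta$ and $\hat\tau$.

Regularity concerns $O(N^2)$ runs, each with at least $N^{1/3}$ elements. An average whose centered $L^{18}$ norm is $O(N^{-1/6})$ deviates from its mean by more than a given constant with probability $O(N^{-3})$. So $O(N^2)$ such averages are all close to their means with probability $1-O(1/N)$.

For $\nu=1$, apply this to $\langle\epsilon_i^2\rangle_J$ and $\langle\epsilon_i^8\rangle_J$. Since $\|\hat\epsilon_i-\epsilon_i\|_8=O(N^{-1/2})$, we also have $\max_{i\in I}|\hat\epsilon_i-\epsilon_i|\le N^{-1/4}$ with probability $1-O(1/N)$. Minkowski's inequality and (A5) give 8-regularity. By (7.4) and Markov's inequality, $\langle B_{x_i}(\hat m_g-m)^4\rangle_I\le N^{-2}$ with probability $1-O(\eta)$. This gives the last part of (C1).

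For $\nu=2$, (7.5) lets us apply the same argument to $\langle\hat\mu_2(x_i)\rangle_J$ and $\langle\hat\mu_4(x_i)\rangle_J$. This gives 4-regularity, and it also bounds the averages of $\hat\mu_4$ over $I(5h)$ and $I(5L/n)$. The averaged fourth powers of the increments of $\hat m_g$ have mean $O(N^{-4})$, so Markov's inequality completes (C2). □

**Proof of Theorem 4.1:** On $\Omega$, Lemma 2.2 applies under both $P$ and $P_*$. In the parameter range allowed by (C$\nu$), the main terms of (2.2) have derivatives in $\beta,\kappa,\tau$ that are bounded uniformly in $t$. Hence on $\Omega$

$$\sup_t|P_*(T_\nu^*<t)-P(T_\nu<t)|\le C\big(|\hat\beta-\beta|+|\hat\kappa-\kappa|+|\hat\tau-\tau|+\omega_\nu\big).$$

By (3.1), the right side is at most a constant times

$$|D|+|\Gamma|+(|\beta|+N^{-1/2})|Q|+\omega_1\quad\text{for }\nu=1,$$

$$|D|+|\Gamma|+|Q|+|\bar Q|+|EQ|+\omega_2\quad\text{for }\nu=2.$$

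Take expectations and use Lemma 3.1, together with $|\beta|N^{-1/2}=O(h^k+N^{-2})$, $\sqrt N/L\le L^{-1/2}$ and $P(\Omega^c)=O(\eta)$. □

**Proof of Theorem 5.1:** Let $z=\Phi^{-1}(1-\alpha)$ and work on $\Omega$. For $x=z-\hat\kappa p_\nu(z,\hat\beta)+y$ with $|y|\le1$, Taylor's formula gives

$$\Phi(x)+\hat\kappa\phi(x)p_\nu(x,\hat\beta)=1-\alpha+\phi(z)y+O(y^2+1/N).$$

Take $y=\pm C\omega_\nu$ with $C$ large. By Lemma 2.2, the two values of $P_*(T_\nu^*<(x+\hat\beta)/\hat\tau)$ lie strictly on opposite sides of $1-\alpha$. Therefore

$$\hat\tau\hat t=z+\hat\beta-\hat\kappa p_\nu(z,\hat\beta)+O(\omega_\nu).$$

The event $T_\nu<\hat t$ is $S<H$, where $H=\hat t\sqrt{1+Q}-\beta$. Put $z_0=z-\kappa p_\nu(z,0)$ and insert (3.1), noting that $\hat\beta\sqrt{1+Q}=\beta+D$. For $\nu=1$ this gives

$$H=z_0+z\big(\sqrt{1+Q}-1\big)+D+O\big(|\Gamma|+N^{-1/2}(|Q|+|D|+|\beta|)+\omega_1\big).$$

For $\nu=2$ it gives

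$$H=z_0+D+\big(z+\tfrac\beta2\big)Q-\tfrac{z+\beta}2\,\bar Q+O\big(|\Gamma|+D^2+Q^2+\bar Q^2+\omega_2\big).$$

Define

$$\theta=z/2,\quad Z=D^\circ\qquad\text{for }\nu=1,$$

$$\theta=0,\quad Z=D^\circ+\big(z+\tfrac\beta2\big)Q^\circ-\tfrac{z+\beta}2\,\bar Q^\circ\qquad\text{for }\nu=2.$$

Let $\delta=\eta+\delta_\nu$, and note that $\delta_2=\lambda^r+\sqrt N/L$. By Lemma 3.1 and (7.3), in both cases

$$H=z_0+\theta U+Z+R\quad\text{on }\Omega,\qquad R\preceq\delta,$$

where $Z$ is outer and centered, with $EZ^2=O(\delta)$. Lemma 2.1 and the boundedness of $G_\theta''$ yield

$$P(T_\nu<\hat t)=EG_\theta(z_0+Z)+O(\delta)=G_\theta(z_0)+O(\delta).$$

Finally, $(1-z^2)/6+\theta z=p_\nu(z,0)$. The terms linear in $\kappa$ therefore cancel, and $G_\theta(z_0)=1-\alpha+O(1/N)$. □

## 8 Technical lemmas

In Lemmas 8.1 and 8.3, $\xi$ and $\zeta$ are 4-regular, $\zeta_i$ is a function of $\xi_i$, and $W=\sum a_i\zeta_i$. We cut $I$ into two runs, called *halves*, at an index where $|a_i|$ is largest.

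**Lemma 8.1** *Let $\varphi_i(u)=Ee^{\mathrm iua_i\zeta_i}$. For either half $I'$ and $|u|\le N$,*

$$\sum_{i\in I'}(1-|\varphi_i(u)|)\ge c\min(u^2,\sqrt N).$$

**Proof:** Let $v=c_1\min(N^{-1/2},1/|u|)$ with a small constant $c_1$. By (2.1), between the cut and either end of $I$, $|a_i|$ falls from at least $2v$ to zero in steps of size $O(N^{-3/2})$. So $I'$ contains a run $J$ on which $v/2\le|a_i|\le v$, with $\#J\ge cvN^{3/2}\ge N^{1/3}$.

For a centered variable $X$ with an independent copy $X'$,

$$2(1-|Ee^{\mathrm iuX}|)\ge1-|Ee^{\mathrm iuX}|^2=E\{1-\cos u(X-X')\}\ge u^2EX^2-u^4EX^4 .$$

Apply this to $a_i\zeta_i$ and sum over $J$. Since $|uv|\le c_1$, regularity gives the lower bound

$$\#J\Big(\frac{u^2v^2}{4M}-Mu^4v^4\Big)\ge cN^{3/2}u^2v^3\ge c'\min(u^2,N^{3/2}/|u|).$$

It remains to use $|u|\le N$. □

**Lemma 8.2** *Let $f_i$ be a complex function of $\xi_i$ with $|f_i|\le1$, and let $\Pi$ be a polynomial. Then*

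$$\Big|E\Big[\Pi\cdot\prod_if_i\Big]\Big|\le C\,E|\Pi|\,\exp\Big(-\tfrac12\sum_i(1-|Ef_i|)\Big).$$

**Proof:** Put

$$q(\rho)=E\Big[\Pi\cdot\prod_i\{Ef_i+\rho(f_i-Ef_i)\}\Big].$$

A monomial of $\Pi$ involves at most eight variables, so its product with nine or more of the centered factors $f_i-Ef_i$ has mean zero. Hence $q$ has degree at most 8 in $\rho$. Lagrange interpolation gives $|q(1)|\le C\max_{[0,1/2]}|q|$. For $0\le\rho\le1/2$, the $i$-th factor has modulus at most $\rho+(1-\rho)|Ef_i|\le\exp(-\frac12(1-|Ef_i|))$. □

**Lemma 8.3** *For every polynomial $\Pi\ge0$ and every $x\in\mathbb R$,*

$$P\big(|W-x|\le(1+|x|)\sqrt\Pi\big)\le C\big(\sqrt{E\Pi}+1/N\big).$$

**Proof:** Condition on all $\xi_i$ outside one half, and write $P',E'$ for the conditional law and mean. Let $\delta=\sqrt{E'\Pi}+1/N$. The function

$$\psi(y)=\int_{-1}^1(1-|u|)^2e^{\mathrm iuy}\,du=\frac{4(y-\sin y)}{y^3}$$

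is at least $c/(1+y^2)$. So the indicator of $|W-x|\le\sqrt\Pi$ is at most $C(1+\Pi/\delta^2)\,\psi((W-x)/\delta)$. Since $1/\delta\le N$, Lemmas 8.1 and 8.2 give

$$P'\big(|W-x|\le\sqrt\Pi\big)\le C\delta\int_{-N}^N\big|E'(1+\Pi/\delta^2)e^{\mathrm iuW}\big|\,du\le C\delta\int_{-N}^Ne^{-c\min(u^2,\sqrt N)}\,du\le C\delta.\tag{8.1}$$

For $|x|\le1$, apply (8.1) to $4\Pi$ and take expectations.

Let $|x|>1$. We may discard the event $\sqrt\Pi>1/4$, which has probability at most $4\sqrt{E\Pi}$. On the rest of the event in the lemma, $|W|\ge|x|/2$, so the sum over one of the halves has modulus at least $|x|/4$. Let $A$ be this event for a given half. Then $P(A)\le C/x^2$. Apply (8.1) to the other half and to $4x^2\Pi$. By the Cauchy–Schwarz inequality, $A$ contributes at most

$$C\,E\big[1_A\big(|x|\sqrt{E'\Pi}+1/N\big)\big]\le C\big(\sqrt{E\Pi}+1/N\big).\qquad\square$$

**Lemma 8.4** *For $f\in C^k$ and $|x-x_0|\le3h$, with supremum norms over $[x-2h,x+2h]$,*

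$$|B_x(f)|\le C\big\{h^k\|f^{(k)}\|+N^{-2}(h\|f'\|+h^2\|f''\|)\big\}.$$

**Proof:** Let $K=h^{-1}K_k(\cdot/h)$. By Taylor's formula, $(K*f-f)(x)=O(h^k\|f^{(k)}\|)$. The rest of $B_x(f)$ is the sum over the cells of $\int K(x-u)\{f(x_j)-f(u)\}\,du$, and

$$f(x_j)-f(u)=f'(x_j)(x_j-u)+O(n^{-2}\|f''\|).$$

Since $x_j$ is the midpoint of its cell, in the linear term we may replace $K(x-u)$ by $K(x-u)-K(x-x_j)=O(1/(nh^2))$. The relevant cells have total length $O(h)$. Their sum is therefore $O(n^{-2}h^{-1}\|f'\|+n^{-2}\|f''\|)$. □
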